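# Causal inference through spectral independence in small-gain feedback networks with hidden nodes: identifiability for long random filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback and hidden variables are two central obstacles to causal inference from time series. The Spectral Independence Criterion (SIC) was developed for a pair of series affected by neither. We show that independence of mechanisms can overcome both at once.

We consider networks on an arbitrary finite directed graph, with independent Gaussian noises, monotone Lipschitz nodes and a small-gain stability condition. The links are independent random filters. As their memory $m$ grows, their responses become independent across frequencies and fill a disc with a rotation invariant law. Any subset of the nodes is recorded, through unknown invertible sensor filters.

The key fact is that the Wiener filter of a series loses its confounding and feedback bias at the frequencies where that series is least predictable from the others. A reweighted partial coherence therefore recovers every directed edge of the latent projection, with probability tending to one, from a record of length $n\gg m\to\infty$. In the same limit, the distribution of the spectral matrix also determines which pairs are confounded. It still determines the directed edges under unknown independent measurement noise, and the ancestral relations under aliasing at an unknown rate.

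## 1 Introduction

The parts of a natural system usually influence each other in both directions, and only some of them are recorded. In this situation, observational methods typically leave the causal graph undetermined. Granger-type tests (Granger, 1969) identify a Markov equivalence class (Mogensen and Hansen, 2020). For instance, they cannot decide whether a confounded pair also interacts (Mogensen and Kook, 2026). Linear non-Gaussian models with cycles and latent variables are likewise determined only up to equivalence (Dai et al., 2026).

Frequency domain methods face similar limits. Partial coherence and Wiener filtering give an undirected graph with spurious edges (Dahlhaus, 2000; Materassi and Salapaka, 2012). Directed reconstruction has relied on minimum phase conditions and unconfounded noises (Hayden et al., 2013), or on interventions (Hyttinen et al., 2012; Shahrampour and Preciado, 2013). Reiter et al. (2024) obtain equivalence classes and criteria for identifying effects in acyclic process graphs. Subsampling has been handled through non-Gaussianity or proxies when every process is recorded (Gong et al., 2015; Liu et al., 2023).

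Another source of information is the *Independence of Causal Mechanisms* (ICM). Shajarisales et al. (2015) turned it into SIC, which requires the spectrum of a cause to be uncorrelated with the squared gain of the filter acting on it. Besserve et al. (2021) proved that SIC orients a noiseless linear pair linked by a long random filter, and studied ideal decimation. They named noise, nonlinearity, hidden confounding and higher dimension as the next problems.

This paper treats these four problems together, and allows feedback, including loops through hidden nodes. We describe the model (Sec. 2) and a network version of spectral independence (Sec. 3). An orthogonality principle then shows that some frequencies behave like interventions and can be recognized from the data (Sec. 4). This gives a consistent algorithm for the directed edges of the latent projection (Sec. 5). It needs no temporal precedence, faithfulness or knowledge of the hidden nodes. A geometric argument covers confounded pairs, measurement noise and aliasing (Sec. 6). All identifiability results hold under Assumptions 1 and 2, in the limit of long filters. Proofs are collected in Appendix A.

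Several ingredients have precedents. Janzing et al. (2017) view a frequency response as a random variable on the frequency axis. Guan et al. (2020) and Schur and Peters (2024) exploit frequencies assumed to be unconfounded, with the causal direction given. Product-shaped supports are used in representation learning (Wang and Jordan, 2021), and extremes in causal discovery (Gnecco et al., 2021). Our auxiliary reduction to a linear network follows the idea of Bussgang (1952), which Clark (2026) develops for large recurrent networks. We prove it by tree expansion and polynomial approximation, in the spirit of Bayati et al. (2015).

## 2 Background and model description

### 2.1 Filters and spectra

We write $\hat a(\nu)=\sum_t a_te^{-2\pi\mathbf i\nu t}$, and $\langle\cdot\rangle$ for the integral over $[-1/2,1/2]$. All filters are real and summable. A filter is *invertible* if $\hat a$ has no zero. Filters act on fluctuations: for a stationary process $P$, the notation $h*P$ means $h*(P-EP(0))$. The cross-spectrum $S_{PQ}$ is the transform of $\tau\mapsto\mathrm{Cov}(P(\tau),Q(0))$.

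The expectation $E$, covariances and spectra are computed with the filters held fixed, while $\mathbb E$ averages over the filters. Moduli and inequalities of matrices are entrywise. Constants $c,C>0$ may depend on the network, but not on $m$, $\nu$ or the parameter $\lambda$ introduced below.

### 2.2 Networks with feedback

Let $\mathcal G$ be any finite directed graph without self-loops, with node set $V$. The processes satisfy

$$
X_i(t)=f_i(U_i(t)),\qquad U_i=N_i+\sum_{j\to i}h_{ij}*X_j .\tag{1}
$$

**Assumption 1 (Stable network).**

1. $N_i=n_i*W_i$, where the $n_i$ are fixed invertible filters and the $W_i$ are independent standard Gaussian white noises.
2. Each $f_i$ is nondecreasing, nonconstant and 1-Lipschitz.
3. For each edge, $\hat h_{ij}=\hat a_{ij}\xi_{ij}$, where $a_{ij}$ is a fixed invertible filter and $\xi_{ij}$ is a frequency response with $|\xi_{ij}|\le1$.
4. The matrix $\bar R$ with entries $\max_\nu|\hat a_{ij}(\nu)|$ on edges, and zero elsewhere, has spectral radius less than one.

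The last condition is automatic for acyclic graphs. The assumption gives (1) a unique stationary solution (Appendix A.1). None of these ingredients is known to the observer.

### 2.3 Recordings and the latent projection

Split $V$ into observed nodes $O$ and hidden nodes $L$. We record

$$
Y_x(t)=(g_x*X_x)(Dt)+M_x(t),\qquad x\in O .
$$

The $g_x$ are unknown fixed invertible filters, which may include different delays. The integer $D\ge1$ is the subsampling factor. The measurement noises $M_x$ are stationary with fixed continuous spectra, and are independent of each other and of the network. The recording is *clean* if $D=1$ and $M=0$.

A *hidden path* is a directed path whose interior nodes, if any, are hidden. For distinct $x,y\in O$, write

- $x\Rightarrow y$ if there is a hidden path from $x$ to $y$;
- $x\Leftrightarrow y$ if some hidden node has hidden paths to both.

These edges form the *latent projection*. A pair may carry any combination of $x\Rightarrow y$, $y\Rightarrow x$ and $x\Leftrightarrow y$.

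## 3 Spectral independence in networks

### 3.1 Definition

We express ICM by drawing the factors $\xi_e$ of the edges independently, once and for all. Their law depends on a memory parameter $m$, and the rest of the model stays fixed.

**Assumption 2 (Independent mechanisms).** The $\xi_e$ are independent of each other and of the noises, and $\mathbb E|\xi_e(\nu)-\xi_e(\nu')|\le Cm|\nu-\nu'|$. For any distinct $\nu_1,\dots,\nu_k\in(0,1/2)$,

$$
(\xi_e(\nu_1),\dots,\xi_e(\nu_k))\longrightarrow\pi_e^{\otimes k}\quad\text{in law as }m\to\infty .
$$

The unknown law $\pi_e$ is rotation invariant and dominates a positive multiple of Lebesgue measure on the unit disc.

For a single linear link with constant $|\hat a|$, this implies the SIC equation $\langle S_{XX}|\hat h|^2\rangle=\langle S_{XX}\rangle\langle|\hat h|^2\rangle$ in the limit. We do not require constant $|\hat a|$, so no whitening is needed.

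### 3.2 Generative models

The random filters of Besserve et al. (2021) have unbounded peak gain as $m$ grows, so they violate the small-gain condition in a loop. Here are two bounded replacements, with $z=e^{-2\pi\mathbf i\nu}$.

**Proposition 1.** *Independent draws from either of the following models satisfy Assumption 2.*

*(a) Two parallel dispersive paths, forming a strictly causal filter:*

$$
\xi=\frac z2\Big(\prod_{r=1}^m\frac{z-p_r}{1-p_rz}+\prod_{r=1}^m\frac{z-p'_r}{1-p'_rz}\Big),\qquad p_r,p_r'\ \text{i.i.d. uniform on }[-\tfrac12,\tfrac12].
$$

*(b) A Gaussian filter with clipped gain: $\xi=\hat b/\max(1,|\hat b|)$, where $b_1,\dots,b_m$ are i.i.d. $\mathcal N(0,1/m)$.*

### 3.3 The spectral law

Let $R\ge0$ have spectral radius less than one, and let $\Omega=\mathrm{diag}(\omega_i)$ be positive definite. For complex $H$ with $|H|\le R$, put

$$
T=(I-H)^{-1},\qquad S(H)=[T\Omega T^*]_{OO}.\tag{2}
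$$

**Proposition 2 (Spectral law).** *Under Assumptions 1 and 2, there are laws $P_\nu$ such that, for every bounded continuous $F$,*

$$
\langle F(\nu,S_{YY}(\nu))\rangle\longrightarrow\Big\langle\int F(\nu,S)\,P_\nu(dS)\Big\rangle\quad\text{in probability as }m\to\infty .
$$

*For a clean recording, $P_\nu$ is the law of $S(H)$ with $\Omega=\Omega(\nu)$, $H_{ij}=R_{ij}(\nu)\zeta_{ij}$ and independent $\zeta_{ij}\sim\pi_{ij}$. Here $c\le\omega_i\le C$. The entries of $R$ lie in $[c,C]$ on edges and vanish elsewhere, and $\sum_kR^k\le C$.*

*In general, $P_\nu$ is the law of $D^{-1}\sum_{k=0}^{D-1}S^{(k)}+S_{MM}(\nu)$, where the $S^{(k)}$ are independent and follow the clean laws at the frequencies $(\nu+k)/D$.*

A feature of the graph is *identifiable* if it is determined by $(P_\nu)$. This is the limiting distribution, along the frequency axis, of the spectral matrix of one system.

## 4 An orthogonality principle

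Fix a frequency and consider (2). Eliminating the hidden nodes gives

$$
(I-B)S(I-B)^*=\Psi,\qquad (I-B)^{-1}=T_{OO},\tag{3}
$$

where

$$
\Gamma=H_{OL}(I-H_{LL})^{-1},\qquad B=H_{OO}+\Gamma H_{LO},\qquad\Psi=\Omega_O+\Gamma\Omega_L\Gamma^* .
$$

A superscript $+$ denotes the value at $H=R$. Expansion in walks shows that each of $T,\Gamma,B,\Psi,S$ is bounded in modulus by its $+$ version, and that $B^+_{yy}<1$. Moreover, $x\Rightarrow y$ exactly when $B^+_{yx}>0$, and $x\Leftrightarrow y$ exactly when $\Psi^+_{xy}>0$.

Fix $y\in O$, and put $Z=O\setminus\{y\}$ and $K=S^{-1}$. The Wiener filter of $y$ on $Z$ is $\beta=S_{yZ}S_{ZZ}^{-1}=-K_{yZ}/K_{yy}$, with residual power $1/K_{yy}$. Both are observable. Their causal counterparts in (2) are

$$
d=\frac{B_{yZ}}{1-B_{yy}},\qquad v=\frac{\Psi_{yy}}{|1-B_{yy}|^2}.
$$

Here $d$ is the response of $y$ to an intervention on $Z$, and $v$ is the power of $y$ when $Z$ is clamped to zero.

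**Proposition 3 (Orthogonality principle).** *For all $|H|\le R$,*

$$
v=\frac1{K_{yy}}+(\beta-d)S_{ZZ}(\beta-d)^* .\tag{4}
$$

*The maximum of $1/K_{yy}$ over $|H|\le R$ is $v^+$, and $\beta=d$ at every maximizer.*

Thus any bias makes $y$ look more predictable. Since the mechanisms vary independently, the bias can be switched off without changing $v$. It must therefore vanish where predictability is worst.

For example, take unit noises. In a two-node loop, $K_{yy}=1+|H_{xy}|^2$, which is smallest where the link from $y$ back to $x$ is silent. For a pair driven only by a hidden node $l$, we have $1/K_{yy}=1+|H_{yl}|^2/(1+|H_{xl}|^2)$. At its maximum, the confounder does not reach $x$.

## 5 Identifiability results

### 5.1 Inference algorithm

Proposition 3 suggests weighting partial coherence toward small values of $K_{yy}$. Define the *tilted partial coherence*

$$
\Theta^\lambda_{x\to y}=\frac{\langle\gamma_{xy}\,e^{-\lambda K_{yy}}\rangle}{\langle e^{-\lambda K_{yy}}\rangle},\qquad\gamma_{xy}=\frac{|K_{xy}|^2}{K_{xx}K_{yy}} .\tag{5}
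$$

At $\lambda=0$ it is symmetric in $x$ and $y$. The weight supplies the direction.

**Algorithm 1.**

1. Split a record of length $n=Jq$ into $J$ blocks of length $q$.
2. Compute $\hat S=J^{-1}\sum_j\mathbf y_j\mathbf y_j^*$, where $\mathbf y_j(\nu)=q^{-1/2}\sum_{t\in\text{block }j}Y(t)e^{-2\pi\mathbf i\nu t}$.
3. Evaluate (5) with $K=\hat S^{-1}$, giving weight zero to frequencies where $\hat S$ is singular.
4. Return $x\Rightarrow y$ if the result exceeds $\lambda^{-1/2}$.

### 5.2 Recovery of the directed edges

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the recording be clean. Suppose that $m\to\infty$, $q/m\to\infty$ and $J\to\infty$. For each fixed $\lambda\ge2$, the statistic of Algorithm 1 converges in probability to a constant $\theta^\lambda_{x\to y}$, and*

$$
\theta^\lambda_{x\to y}\le C\,\frac{\log\lambda}{\lambda}\quad\text{if }x\not\Rightarrow y,\qquad\qquad\liminf_{\lambda\to\infty}\theta^\lambda_{x\to y}>0\quad\text{if }x\Rightarrow y .
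$$

*Hence there is $\lambda_0$, depending on the network, such that for every fixed $\lambda\ge\lambda_0$ the algorithm returns exactly the directed edges of the latent projection, with probability tending to one.*

Some variation of the gains is necessary. Suppose instead that every $\pi_e$ is uniform on the unit circle, with linear nodes and white noises. A link of gain $1/4$ in either direction, or a hidden common cause with two gains $1/2$, can then produce the same spectral law: unit powers, and a cross-spectrum of modulus $1/4$ with uniform phase.

## 6 Robustness to measurement noise and downsampling

### 6.1 Measurement noise and confounded pairs

Measurement noise biases the Wiener filter even at the frequencies selected above. However, it only translates the support of $P_\nu$. The edges can be read from the shape of that support near one corner.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $D=1$ and unknown measurement noise as in Sec. 2.3. For almost every $\nu$, the set $\mathcal S_{\mathbb R}$ of real matrices in the support of $P_\nu$ has an entrywise largest element $S^\star$. A node is isolated in the latent projection exactly when its row of $S^\star$ vanishes off the diagonal. Discard these nodes and define*

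$$
\mathcal U=\{u\in\mathbb R^O:\ S^\star\text{ is a local maximizer of }S\mapsto u^\top Su\text{ on }\mathcal S_{\mathbb R}\}.
$$

*The connected component of the interior of $\mathcal U$ containing $(1,\dots,1)$ is a simplicial cone. The extreme rays of its closure have generators $u^y$, $y\in O$, where $u^y_y=1$ is the only positive coordinate of $u^y$. For $x\ne y$:*

1. *$u^y_x=-B^+_{yx}/(1-B^+_{yy})$. In particular, $x\Rightarrow y$ if and only if $u^y_x<0$.*
2. *If the recording is clean, then $x\Leftrightarrow y$ if and only if $(u^x)^\top S^\star u^y>0$.*

*Thus the directed edges are identifiable under measurement noise, and the entire latent projection is identifiable from clean recordings.*

### 6.2 Downsampling

Decimation after an ideal anti-aliasing filter, as in Besserve et al. (2021), only selects and rescales a frequency band. Theorem 2 is therefore unaffected by it. Without that filter, $D$ different spectral matrices are superposed, and the following holds.

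**Theorem 3.** *Let Assumptions 1 and 2 hold, with any fixed unknown $D$ and unknown measurement noise as in Sec. 2.3. For almost every $\nu$ and distinct $x,y\in O$, the node $x$ is an ancestor of $y$ if and only if both conditions hold on the support of $P_\nu$:*

1. *$S_{xy}$ is not identically zero;*
2. *every maximizer of $S_{yy}$ also maximizes $S_{xx}$.*

In words, the highest peaks of an effect are peaks of all its causes. In particular, aliasing does not hide which recorded nodes influence each other in both directions.

## 7 Discussion

For long, gain-limited and independently chosen filters, second order statistics of one stationary system determine its latent projection, whatever the graph of feedback and hidden nodes. The frequency axis contains the experiments that would otherwise have to be performed, and extremes of the spectrum locate them.

The results have limits. They are asymptotic, and we give no rate in $m$. The informative frequencies can be rare: our lower bound on their proportion is exponentially small in the number of edges. Theorems 2 and 3 establish identifiability without supplying estimators, and the method has not been tested on data. We leave open whether confounded pairs are identifiable under measurement noise, and whether directed edges are identifiable under aliasing.

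## Appendix A. Proofs

Sections A.1–A.3 establish the spectral law. Sections A.4–A.7 contain the identification arguments.

### A.1 Consequences of Assumption 1

Fix the filters, and define $U^0=N$ and $U_i^{k+1}=N_i+\sum_jh_{ij}*f_j(U_j^k)$. Filtering by $h_{ij}$ multiplies the standard deviation of a stationary process by at most $\bar R_{ij}$, and each $f_j$ is 1-Lipschitz. The $L^2$ distances between successive iterates are thus dominated by powers of $\bar R$. Hence $U^k$ converges geometrically to a solution, uniformly in the filters. The same comparison gives uniqueness among finite-variance solutions that are jointly stationary with the noises.

These inequalities also hold in $\ell^2(\mathbb Z)$. With the centering constants fixed, adding $\delta\in\ell^2$ to $W$ changes each iterate by at most $C\|\delta\|_2$ in $\ell^2$. The Gaussian Poincaré inequality states that a function of independent standard Gaussians which is $\Lambda$-Lipschitz under $\ell^2$ shifts has variance at most $\Lambda^2$ (Bogachev, 1998). Passing to the limit in $k$ gives

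$$
\mathrm{Var}\,F\le C\,\mathrm{Lip}(F)^2\tag{6}
$$

for every Lipschitz function $F$ of finitely many values of $U$, $X$ or $g*X$. Apply this to $\sum_t\alpha_t\phi(U_i(t))$, with $\phi$ 1-Lipschitz. It shows that $\phi(U_i)$ has a spectral density bounded by $C$.

### A.2 Proof of Proposition 1

(a) Each all-pass factor has modulus one and a bounded derivative in $\nu$, which gives the Lipschitz bound. Let $z_s=e^{-2\pi\mathbf i\nu_s}$, and let $(k_s)$ be a nonzero integer vector. The rational function

$$
p\mapsto\prod_s\Big(\frac{z_s-p}{1-pz_s}\Big)^{k_s}
$$

is nonconstant, because the points $z_s,1/z_s$ are all distinct. It has modulus one for real $p$, so its mean has modulus less than one. The $m$-th power of that mean tends to zero. The values of each product in (a) thus converge to independent uniform phases. Hence $\pi$ is the law of the average of two independent uniform phases. Its density on the disc is proportional to $(|\zeta|\sqrt{1-|\zeta|^2})^{-1}$, which is bounded below.

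(b) The values $\hat b(\nu_s)$ are jointly Gaussian. Summing geometric series shows that they converge to independent standard complex Gaussians. Also $\mathbb E|\hat b(\nu)-\hat b(\nu')|\le2\pi m|\nu-\nu'|$. Clipping is 1-Lipschitz, fixes the disc, and commutes with rotations and conjugation. Finally, $\xi$ is Lipschitz in $\nu$, so its Fourier coefficients are summable. ∎

### A.3 Proof of Proposition 2

A *tree at $i$* is either the *bare* tree $N_i$, or a process $h_{ij}*(\mathcal T_1\cdots\mathcal T_r)$, where $j\to i$, $r\ge1$ and the $\mathcal T_s$ are trees at $j$. Occurrences of noises are its *leaves*, and occurrences of filters are its *branches*. A *polynomial input at $i$* is $N_i$ plus a fixed finite linear combination of non-bare trees at $i$.

**Lemma 1.** *Let $A,A'$ be polynomial inputs at $i,j$. For $k,l\ge1$, let $\kappa_{kl}(\tau)$ be the joint cumulant of $k$ copies of $A(\tau)$ and $l$ copies of $A'(0)$. Each $\kappa_{kl}$ is bounded in $\ell^2$, uniformly in $m$ and in the filters. The following limits hold in probability.*

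*(a) If $k+l\ge3$, then $\kappa_{kl}\to0$ in $\ell^4$.*

*(b) $\kappa_{11}$ has a deterministic limit in $\ell^4$. It is zero if $i\ne j$, and it is the autocovariance of $N_i$ if $A'=N_i$.*

*(c) If $k\ge2$, and either $l\ge2$ or $A'=N_j$, then $\kappa_{kl}\to0$ in $\ell^2$.*

*Proof.* **Step 1: expansion.** By multilinearity, it suffices to consider $k+l$ trees. Let $\sigma$ be a pairing of their leaves that matches equal noises. Give the two leaves of a pair $p$ the frequencies $\pm\mu_p$.

For a branch $b$, let $\partial b$ be the set of leaves below $b$ whose partners are not below $b$. Let $\mu_b$ be the sum of their frequencies. Let $\nu_s$ be the total frequency of tree $s$, and put $\nu=\nu_1+\dots+\nu_k$. Wick's formula writes the cumulant as a finite sum of terms

$$
\int e^{2\pi\mathbf i\tau\nu}\,\Phi_\sigma(\mu)\,d\mu,\qquad\Phi_\sigma=\prod_pS_p(\mu_p)\prod_b\hat h_b(\mu_b),
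$$

where $S_p$ is the spectrum of the paired noise. Centering before each filter removes exactly the pairings with some $\partial b=\emptyset$. Passing from moments to cumulants keeps exactly those that connect all the trees.

By connectedness, the only linear relation between the forms $\nu_s$ is $\sum_s\nu_s=0$. So $\nu$ is a nonzero form with coefficients in $\{0,\pm1\}$, and we may use coordinates $(\nu,\mu')$ on the torus. Each term is then a Fourier coefficient of the bounded function $\int\Phi_\sigma\,d\mu'$. This gives the $\ell^2$ bound.

For almost every $\mu$, nonzero forms that differ up to sign take values that differ up to sign and avoid $0$ and $1/2$. Assumption 2 therefore applies, and $\bar\Phi_\sigma=\lim_m\mathbb E\Phi_\sigma$ exists almost everywhere.

**Step 2: concentration.** Put $F(\nu)=\int(\Phi_\sigma-\bar\Phi_\sigma)\,d\mu'$. The fourth power of the $\ell^4$ norm of its Fourier coefficients is

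$$
\int F(\alpha_1)F(\alpha_2)\overline{F(\alpha_3)F(\alpha_1+\alpha_2-\alpha_3)}\,d\alpha .
$$

Almost everywhere, no two of the four copies of $\Phi_\sigma$ share a frequency up to sign. The four factors $\Phi_\sigma-\bar\Phi_\sigma$ are thus asymptotically independent and centered. By dominated convergence, the expectation tends to zero. So, for limits in $\ell^4$, we may replace $\Phi_\sigma$ by $\bar\Phi_\sigma$.

**Step 3: an unmatched branch.** Suppose that some tree is not bare, and that either $k+l\ge3$ or some tree is bare. Among the top branches of the trees, choose $b$ with $|\partial b|$ maximal. We claim that no branch $b'$ has $\mu_{b'}=-\mu_b$ as a form.

Otherwise $\partial b'=\sigma(\partial b)$. Then $b'$ lies in another tree, whose top branch $b''$ has $\partial b''\supseteq\partial b'$. Maximality forces equality, so these two trees are paired with no other tree. Connectedness gives $k+l=2$ with neither tree bare, a contradiction.

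Consequently, $\Phi_\sigma$ contains a positive power of some $\xi_e(\mu_b)$ and no power of its conjugate. Rotation invariance gives $\bar\Phi_\sigma=0$. Three or more bare trees have no connected pairing. This proves (a), and the case $A'=N_i$ of (b).

Under the hypotheses of (c), the tree carrying $b$ is not alone on its side of the cumulant. Thus $\mu_b$ is not a multiple of $\nu$. It therefore remains unmatched in $\Phi_\sigma(\nu,\mu')\overline{\Phi_\sigma(\nu,\mu'')}$, whose expectation tends to zero almost everywhere. Parseval's identity gives (c).

**Step 4: distinct nodes.** Let $k=l=1$ and $i\ne j$, and let $\chi$ be the indicator of node $i$. Multiply each $\xi_{rs}(\mu)$ by $e^{2\pi\mathbf i\mu(\chi_r-\chi_s)}$. This preserves the limit law. The phases telescope along each tree and cancel between paired leaves, so $\Phi_\sigma$ is multiplied by $e^{2\pi\mathbf i\nu}$. Hence $\bar\Phi_\sigma=0$ almost everywhere. ∎

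Let $G$ be a standard Gaussian variable. By Lemma 1, the moments of $A(0)$ are bounded and converge in probability to those of $sG$, for some constant $s$. Part (b) and Cauchy–Schwarz give $s^2\ge\mathrm{Var}N_i(0)$. The method of moments yields

$$
\mathbb EE\,\psi(A(0))\to E\,\psi(sG)\tag{7}
$$

for continuous $\psi$ of polynomial growth. Let $s'$ be the corresponding constant for $A'$.

**Lemma 2.** *Let $p,\tilde p$ be polynomials with $Ep'(sG)=E\tilde p'(s'G)=0$. In the norm $\mathbb E\langle|\cdot|\rangle$, the spectrum $S_{p(A),\tilde p(A')}$ has a deterministic limit, which is zero if $i\ne j$. Also, $S_{p(A),N_j}\to0$ for every $j$.*

*Proof.* As formal power series,

$$
Ee^{\alpha A(\tau)+\alpha'A'(0)}=Ee^{\alpha A(0)}\,Ee^{\alpha'A'(0)}\exp\sum_{k,l\ge1}\kappa_{kl}(\tau)\frac{\alpha^k\alpha'^l}{k!\,l!}.
$$

Hence $\mathrm{Cov}(p(A(\tau)),\tilde p(A'(0)))$ is a fixed finite linear combination of terms

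$$
Ep^{(k_1+\dots+k_r)}(A(0))\;E\tilde p^{(l_1+\dots+l_r)}(A'(0))\;\prod_{a=1}^r\kappa_{k_al_a}(\tau).
$$

For $r\ge2$, Lemma 1(a,b) and Hölder's inequality give a deterministic limit in $\ell^2$, which vanishes if $i\neq j$. For $r=1$, the coefficient tends to zero when $k_1=1$ or $l_1=1$, and Lemma 1(c) applies otherwise.

For the covariance with $N_j$, only $r=l_1=1$ occurs. The coefficient tends to zero if $k_1=1$, and Lemma 1(c) applies if $k_1\ge2$. Parseval's identity and the uniform bounds finish the proof. ∎

**Polynomial approximation.** Put $\|P\|^2=\mathbb E\,\mathrm{Var}P(0)$, so that $\mathbb E\langle|S_{PQ}|\rangle\le\|P\|\|Q\|$. We claim that each $U_i^k$ can be approximated by polynomial inputs, arbitrarily well in $\limsup_m\|\cdot\|$.

This is clear for $k=0$. If $A_j$ approximates $U_j^k$, then for any polynomial $p_j$,

$$
\|f_j(U_j^k)-p_j(A_j)\|\le\|U_j^k-A_j\|+\|(f_j-p_j)(A_j)\| .
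$$

By (7) and the density of polynomials in Gaussian $L^2$, the last term can be made small in the limit. Then $N_i+\sum_jh_{ij}*p_j(A_j)$ approximates $U_i^{k+1}$, which proves the claim.

By A.1, there are therefore polynomial inputs $A_i^r$ with $\limsup_m\|U_i-A_i^r\|\le1/r$. Their limiting standard deviations $s_i^r$ form a Cauchy sequence, with limit $s_i>0$. Set

$$
c_i=Ef_i'(s_iG)\in(0,1],\qquad\phi_i(u)=f_i(u)-c_iu,\qquad Q_i=\phi_i(U_i).
$$

Integration by parts gives $E[G\phi_i(s_iG)]=0$. Truncate the Hermite expansion of $\phi_i$ at variance $(s_i^r)^2$ and delete its linear term, which tends to zero with $r\to\infty$. This gives polynomials $p_i^r$ with $E(p_i^r)'(s_i^rG)=0$ and, by (7),

$$
\lim_r\limsup_m\|Q_i-p_i^r(A_i^r)\|=0 .
$$

The limits supplied by Lemma 2 are thus Cauchy in $L^1$ as $r\to\infty$. It follows that $S_{Q_iN_j}\to0$ and $S_{Q_iQ_j}\to\delta_{ij}\varrho_i$ in $\mathbb E\langle|\cdot|\rangle$, for deterministic functions $\varrho_i$. By A.1, $0\le\varrho_i\le C$.

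**The limit law.** We have the exact identity

$$
X_i=\sum_jc_ih_{ij}*X_j+(c_iN_i+Q_i).
$$

Put $\hat g_i=1$ for hidden $i$, and define

$$
H^m_{ij}=c_i\hat a_{ij}\xi_{ij}\,\hat g_i/\hat g_j,\qquad R_{ij}=c_i|\hat a_{ij}\hat g_i/\hat g_j|,\qquad\omega_i=|\hat g_i|^2\big(c_i^2|\hat n_i|^2+\varrho_i\big).
$$

The stated bounds hold because $R$ is dominated by a diagonal conjugate of $\bar R$, and the fixed filters are invertible. For a clean recording we obtain

$$
\mathbb E\big\langle\|S_{YY}-S(H^m)\|\big\rangle\to0 .\tag{8}
$$

The matrices $S(H^m)$ lie in a fixed compact set of positive definite matrices. By (8), we may therefore replace $S_{YY}$ by $S(H^m)$ inside $\langle F\rangle$.

Assumption 2 at one frequency, with dominated convergence, gives the limit of $\mathbb E\langle F\rangle$. Rotation invariance absorbs the deterministic phases. The same assumption at two frequencies shows that the variance tends to zero.

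For a general recording, the spectrum is the average of the clean spectra at the frequencies $(\nu+k)/D$, plus $S_{MM}(\nu)$. The same argument applies with $D$ and $2D$ frequencies, which are distinct up to sign almost everywhere. ∎

### A.4 Proof of Proposition 3

The $(y,y)$ entry of (3) reads

$$
v=S_{yy}-2\,\mathrm{Re}(dS_{Zy})+dS_{ZZ}d^* .
$$

Completing the square gives (4). In particular, $1/K_{yy}\le v\le v^+$.

Let $H^y$ be $R$ with the rows in $Z$ set to zero. Neither $d$ nor $v$ depends on these rows, so $v=v^+$ at $H^y$. At this point the rows $Z$ of $B$ and $\Gamma$ vanish, and $\Psi_{yZ}=0$. The $(y,Z)$ block of (3) then gives $S_{yZ}=dS_{ZZ}$. Thus $\beta=d$ and $1/K_{yy}=v^+$ at $H^y$.

At any other maximizer, (4) and $v\le v^+$ force $\beta=d$, because $S_{ZZ}$ is positive definite. ∎

### A.5 Proof of Theorem 1

**Step 1: estimating the spectrum.** For a unit vector $u\in\mathbb C^O$, the function $F=(u^*\hat S(\nu)u)^{1/2}$ of the record is $J^{-1/2}$-Lipschitz. By A.1, $\mathrm{Var}F\le C/J$ and $EF^2\le C$. Comparing with an independent copy gives $E|F^2-EF^2|\le CJ^{-1/2}$. By polarization, $E\|\hat S-E\hat S\|\le CJ^{-1/2}$.

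The mean $E\hat S$ is the convolution of $S_{YY}$ with the Fejér kernel of order $q$. This convolution contracts $L^1$, so (8) lets us replace $S_{YY}$ by $S(H^m)$ when bounding the bias.

Translating the frequency by $\alpha$ changes $S(H^m)$ by at most $Cm|\alpha|+\eta(\alpha)$ in $\mathbb E\langle\|\cdot\|\rangle$. Here $\eta$ comes from the fixed functions, and tends to zero with $\alpha$ by continuity of translation in $L^1$. The kernel has mass $O(\sqrt{m/q})$ outside $|\alpha|\le(mq)^{-1/2}$. Hence (8) also holds with $\hat S$ in place of $S_{YY}$.

Both integrands in (5) are bounded by one and continuous on positive definite matrices. As in A.3, the statistic converges in probability to

$$
\theta^\lambda_{x\to y}=\frac{\langle\mathbb E[\gamma_{xy}e^{-\lambda K_{yy}}]\rangle}{\langle\mathbb E\,e^{-\lambda K_{yy}}\rangle},
$$

where $H$ now has the limit law of Proposition 2.

Fix $\nu$, and let $\mathbb E_\lambda$ be the expectation under this law, reweighted in proportion to $e^{-\lambda K_{yy}}$. Then $\theta^\lambda_{x\to y}$ is a weighted average over $\nu$ of $\mathbb E_\lambda\gamma_{xy}$. Moreover $\gamma_{xy}=|\beta_x|^2K_{yy}/K_{xx}$, and the last ratio lies in $[c,C]$. It suffices to bound $\mathbb E_\lambda|\beta_x|^2$ uniformly in $\nu$.

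**Step 2: the bias vanishes.** Put $\Delta=K_{yy}-1/v^+\ge0$. By (4),

$$
\|\beta-d\|^2+(v^+-v)\le C\Delta .
$$

The function $\Delta$ is $C$-Lipschitz on $\{|H|\le R\}$ and vanishes at $H^y$. Let $k$ be the number of edges. With probability at least $(c/\lambda)^{2k}$, every $\zeta_e$ lies within $1/\lambda$ of its value at $H^y$. On that event, $\lambda\Delta\le C$. Jensen's inequality now gives

$$
\lambda\,\mathbb E_\lambda\Delta\le\log\mathbb E_\lambda e^{\lambda\Delta}=-\log\mathbb Ee^{-\lambda\Delta}\le C\log\lambda .
$$

Therefore

$$
\mathbb E_\lambda\|\beta-d\|^2+\mathbb E_\lambda(v^+-v)\le C\frac{\log\lambda}\lambda .\tag{9}
$$

If $x\not\Rightarrow y$, then $d_x=0$ identically, and the first bound of the theorem follows.

**Step 3: true edges survive.** The Schur complement formula gives

$$
K_{yy}=\min\big\{\|\Omega^{-1/2}(I-H)z\|^2:\ z\in\mathbb C^V,\ z_y=1,\ z_Z=0\big\}.
$$

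So $K_{yy}$ does not depend on column $x$ of $H$, and neither does $\Gamma$. After reweighting, the entries of that column keep their laws. They remain centered, mutually independent and independent of $\Gamma$. Since $B_{yx}=H_{yx}+\sum_{l\in L}\Gamma_{yl}H_{lx}$,

$$
\mathbb E_\lambda|B_{yx}|^2=\mathbb E|H_{yx}|^2+\sum_{l\in L}\mathbb E|H_{lx}|^2\;\mathbb E_\lambda|\Gamma_{yl}|^2 .\tag{10}
$$

Furthermore,

$$
v^+-v\ \ge\ \frac{\Psi^+_{yy}-\Psi_{yy}}{(1-B^+_{yy})^2}\ \ge\ \sum_{l\in L}\omega_l\big((\Gamma^+_{yl})^2-|\Gamma_{yl}|^2\big),
$$

and each summand is nonnegative. By (9), $\mathbb E_\lambda|\Gamma_{yl}|^2\to(\Gamma^+_{yl})^2$ uniformly in $\nu$.

If $x\Rightarrow y$, then either $R_{yx}\ge c$, or $R_{lx}\Gamma^+_{yl}\ge c$ for some $l\in L$. Thus (10) is bounded below for large $\lambda$. Since $|d_x|\ge|B_{yx}|/2$, inequality (9) gives a uniform positive lower bound for $\mathbb E_\lambda|\beta_x|^2$.

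For large $\lambda$, the threshold $\lambda^{-1/2}$ strictly separates the two cases. A union bound over the pairs finishes the proof. ∎

### A.6 Proof of Theorem 2

The support of $P_\nu$ is $\{S(H):|H|\le R\}+S_{MM}(\nu)$. The translation is real and diagonal, so $S^\star=S^++S_{MM}(\nu)$, and $\mathcal U$ does not depend on the noise. We may compute it with $M=0$.

In $S^+=T^+_{OO}\Psi^+(T^+_{OO})^\top$, all factors are nonnegative with positive diagonals. This gives the statement on isolated nodes. Declaring them hidden leaves the rest of the projection unchanged, so assume that there are none.

For $u\in\mathbb R^O$, define $w\in\mathbb R^V$ by

$$
w_O=(I-B^+)^{-\top}u,\qquad w_L=(\Gamma^+)^\top w_O .
$$

Equivalently, $w=(T^+_{OV})^\top u$. The open simplicial cone $\mathcal C=\{u:w_O>0\}$ contains $(1,\dots,1)$. We show that it is the required component.

**Step 1: $\mathcal C\subseteq\mathcal U$.** First suppose that $S(H)=S^+$. Expand $S_{yx}$ over pairs of walks with a common origin, ending at $y$ and $x$. Each term is bounded in modulus by its value at $R$, so each must equal that value. Taking the trivial walk at $x$ shows that $T_{yx}=T^+_{yx}$ for all $x,y\in O$. Hence $B=B^+$. By compactness, $B$ is close to $B^+$ whenever $S(H)$ is close to $S^+$.

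Now fix $u\in\mathcal C$, and let $S=S(H)$ be real and close to $S^+$. Write $B=B'+\mathbf iB''$ with $B',B''$ real. The real part of (3) is

$$
(I-B')S(I-B')^\top+B''SB''^\top=\mathrm{Re}\,\Psi ,
$$

and the second term is positive semidefinite.

By closeness, $w'=(I-B')^{-\top}u$ is positive. Also

$$
(I-B^+)^\top(w_O-w')=(B^+-B')^\top w'\ge0,
$$

which implies $w'\le w_O$. Consequently,

$$
u^\top Su\le w'^\top(\mathrm{Re}\,\Psi)\,w'\le w_O^\top\Psi^+w_O=u^\top S^+u .
$$

**Step 2: the boundary of $\mathcal C$ misses the interior of $\mathcal U$.** For real $H$, the derivative of $u^\top S(H)u$ with respect to $H_{ij}$ at $R$ is $2w_is_j$, where $s=T^+\Omega w$. If $w_is_j<0$ for some edge $j\to i$, then decreasing $H_{ij}$ shows that $u\notin\mathcal U$.

Fix $y\in O$ and positive values $w_z$ for $z\in Z$, and put $w_y=-\varepsilon$. Let $Z'$ consist of $Z$ and the hidden nodes with a hidden path to $Z$. At $\varepsilon=0$, the vector $w$ is positive on $Z'$ and zero elsewhere. There are two cases.

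- *Some node of $Z'$ is an ancestor of $y$.* Let $j\to y$ be the last edge of a path from that node. Then $s_j>0$ at $\varepsilon=0$, so $w_ys_j<0$ for small $\varepsilon>0$.
- *No node of $Z'$ is an ancestor of $y$.* Then $w\le0$ on the ancestors of $y$, so $s_y<0$ for $\varepsilon>0$. In the projection, $y$ has no incoming or bidirected edge. As it is not isolated, there is an edge $y\to i$ with $i\in Z'$. Hence $w_is_y<0$ for small $\varepsilon>0$.

Every relative interior point of a facet of $\mathcal C$ is therefore a limit of points outside $\mathcal U$. Such points are dense in the boundary of $\mathcal C$, which proves Step 2.

The two steps identify the component as $\mathcal C$. The extreme rays of its closure are generated by the rows of $I-B^+$. Row $y$ has exactly one positive entry, namely $1-B^+_{yy}$, which gives statement 1. For a clean recording, (3) gives

$$
(u^x)^\top S^\star u^y=\frac{\Psi^+_{xy}}{(1-B^+_{xx})(1-B^+_{yy})},
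$$

which gives statement 2. ∎

### A.7 Proof of Theorem 3

By Proposition 2, the support consists of the matrices $D^{-1}\sum_kS^{(k)}+S_{MM}(\nu)$, where each summand ranges freely over a family of the form (2). A diagonal entry is maximal exactly when it is maximal in every summand.

In one summand, $S_{yy}=\sum_j\omega_j|T_{yj}|^2$, and $T_{yj}$ is the sum of the weights of all walks from $j$ to $y$. So $S_{yy}$ is maximal exactly when, for each $j$, these walks all have maximal modulus and a common phase.

Suppose that $x$ is an ancestor of $y$, and fix a path from $x$ to $y$. At a maximizer of $S_{yy}$, this path has maximal, hence nonzero, modulus. Appending it to the walks from any $j$ to $x$ shows that these too have maximal modulus and a common phase. Thus $S_{xx}$ is maximal. Taking $H=R$ in every summand gives $S_{xy}>0$. Both conditions hold.

Suppose that $x$ is not an ancestor of $y$. If $x$ has no parent in $\mathcal G$, then $S_{xy}=\omega_x\overline{T_{yx}}=0$ in every summand, and condition 1 fails. Otherwise, in every summand take $H$ equal to $R$ with row $x$ set to zero. No walk to $y$ is affected, so $S_{yy}$ is maximal. But $S_{xx}=\omega_x<S^+_{xx}$ in every summand, so condition 2 fails. ∎
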